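\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\renewcommand\labelenumi{(\roman{enumi})}
\newcommand{\oea}{$(1+1)$~EA\xspace}
\newcommand{\foea}{$(1+1)$~FEA$_\beta$\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Bin}{Bin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Fast Mutation Is Nearly Worst-Case Optimal\\ for Functions with Bounded Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On jump functions, the heavy-tailed mutation operator of Doerr, Le, Makhmara, and Nguyen (2017) is almost as good as the best fixed mutation rate. We ask how much room for improvement it leaves on the class of all functions on $\{0,1\}^n$ in which every non-optimal point has a better point within Hamming distance $m \le n/2$.

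For such functions with at most $L \ge 4n/m$ values, we show that the black-box complexity is $\Theta(\min\{LB, \sqrt{2^n B}\})$, where $B$ is the size of a Hamming ball of radius $m$. The \oea with heavy-tailed mutation meets this bound up to a small polynomial factor without knowing $m$ or~$L$.

No fixed rate $p \le 1/2$ does so. For $m \le (1/2-\eps)n$, its worst-case runtime is larger by a factor exponential in~$n$, even if $p$ is tuned to $m$. This includes the unimodal functions. Here heavy-tailed mutation needs at most $2^{n/2+o(n)}$ evaluations, whereas in the worst case each fixed rate needs at least $2^{0.55n}$ and the classic rate $1/n$ needs $2^{n-o(n)}$. Even an adaptive choice of the rate loses an exponential factor if it never exceeds $0.11$.
\end{abstract}

\section{Introduction}

Standard-bit mutation flips each bit of a string $x \in \{0,1\}^n$ independently with some probability $p$, traditionally $p = 1/n$. Doerr, Le, Makhmara, and Nguyen~\cite{DLMN17} showed that on a jump function, where $m$ particular bits have to be flipped at once, the right rate is $m/n$. Since $m$ is usually unknown, they proposed to draw the rate in each iteration from a power law with exponent $\beta > 1$. The resulting algorithm, the \foea, loses only a factor polynomial in $m$ against the best fixed rate. It also optimizes every function in expected time $O(n^\beta 2^n)$.

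This analysis presents heavy-tailed mutation as a cheap substitute for a well-tuned rate. It leaves open whether the tuned rate is the right yardstick, and whether a quite different algorithm could cross fitness valleys much faster. The jump functions cannot settle the second question, since an algorithm made for them simply evaluates the known optimum. We therefore keep only the property that determines the best rate. We say that a function has \emph{gap at most $m$} if every non-optimal point has a strictly better point within Hamming distance~$m$. For $m=1$ these are the unimodal functions. Throughout, $m \le n/2$, mutation rates are at most $1/2$ as in~\cite{DLMN17}, and $B = \sum_{i=0}^m \binom ni$.

On this class, the comparison with the tuned rate is reversed. The \foea optimizes every function with gap at most $m$ in expected time
\[
O\big((mn)^{\beta/2} \sqrt{2^n B}\big)
\]
(Theorem~\ref{thm:upper}). In contrast, for $m \le (1/2-\eps)n$ and \emph{each} fixed rate there is such a function on which the \oea takes time
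\[
2^{\Omega(n)} \sqrt{2^n B}
\]
(Corollary~\ref{cor:static}). The reason is that two very different rates are needed in the same run. A rate near $m/n$ finds the next improvement, and a large rate skips long chains of improvements. The power law supplies both.

The effect is present already for unimodal functions, which are usually seen as the natural domain of the rate $1/n$. We construct a unimodal function on which the classic \oea takes time $2^{n-o(n)}$, essentially the square of the worst-case time of the \foea. The best previous lower bound we know of is the $\Omega(\sqrt{n2^n})$ that holds for all algorithms~\cite{Zha09}. No fixed rate achieves a worst case below $2^{0.55n}$. Moreover, the far end of the power law is needed. Any \oea whose rates stay below $0.11$, however they are adapted, is exponentially slower in the worst case than the \foea (Corollary~\ref{cor:bounded}). The hard functions are long paths through a random linear code.

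Finally, we show that little can be gained by leaving mutation-based algorithms altogether. For functions with gap at most $m$ and at most $L \ge 4n/m$ values, the best worst-case runtime of any black-box algorithm is
\[
\Theta\big(\min\{LB, \sqrt{2^n B}\}\big),
\]
with constants independent of $n$, $m$, and $L$ (Theorem~\ref{thm:bbc}). The \foea is within a factor $O((mn)^{\beta/2})$ of this for all such $m$ and $L$ at once. If it additionally uses the rate $1/2$ with constant probability, the factor drops to $O(m^\beta)$. Hence on these classes populations, crossover, and parameter control can improve the worst-case guarantee only by small polynomial factors.

\section{Related Work}

\subsection{Static and Heavy-Tailed Mutation Rates}

Variants of the operator of~\cite{DLMN17}, again with upper bounds valid for all functions, were studied in~\cite{FGQW18}. The distance to the nearest better point, called the gap, is central in the work on stagnation detection~\cite{RW22,RW23,DR23}, from which we take the term. That mechanism removes the polynomial loss of heavy-tailed mutation when a single gap has to be crossed.

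Individual functions can favor almost any operator. Jansen and Wegener~\cite{JW06} give a function on which a cyclic schedule of rates beats all fixed rates, Kelley~\cite{Kel26} shows that every constant rate is asymptotically optimal for some function, and Lengler~\cite{Len20} shows that heavy-tailed mutation can need exponential time on monotone functions. We instead compare worst cases over a whole class, with the best of all algorithms as reference.

\subsection{Long Paths}

Unimodal functions built on a long path were introduced by Horn, Goldberg, and Deb~\cite{HGD94}. Rudolph~\cite{Rud96} observed that mutation finds shortcuts on them and studied the long $k$-paths, which have fewer shortcuts. With $k \approx \sqrt n$, these force the classic \oea to take time $2^{\Theta(\sqrt n)}$~\cite{DJW98}. Paths that do not come close to themselves are known in coding theory as circuit codes~\cite{Kle67}, and a related structure was used for monotone functions in~\cite{DJSWZ13}. Our paths are obtained from the Gilbert--Varshamov argument for random linear codes. To treat constant rates, we have to control the number of shortcuts of every length, not only the shortest one.

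\subsection{The Black-Box Complexity of Local Search}

Aldous~\cite{Ald83} showed that random sampling followed by hill-climbing finds a local optimum in a graph with $N$ vertices and degree $d$ with $O(\sqrt{Nd})$ queries. Our upper bound is this idea, together with the observation that heavy-tailed mutation carries it out by itself. For the hypercube, Aldous also proved a lower bound of $2^{n/2-o(n)}$. It was sharpened by Aaronson~\cite{Aar06} and then by Zhang~\cite{Zha09} to the tight $\Omega(\sqrt{n2^n})$. For unimodal functions with $L$ values, $2n \le L = 2^{o(n)}$, Droste, Jansen, and Wegener~\cite{DJW06} proved a lower bound of $\Omega(L/\log^2 L)$. The bounds for general graphs in~\cite{DR10,BR24} do not exceed the order $\sqrt N$, so in our setting they miss the factor $\sqrt B$.

Closest to Theorem~\ref{thm:bbc} is Zhang's theorem for product graphs, which reserves some coordinates for a clock. With a clock of suitable length it gives the right order when $m$ is constant. With a clock on $c$ bits, however, each hidden step uses only the other $n-c$ bits. For exponentially long paths we have $c = \Omega(n)$, and a factor exponential in $m$ is lost. What is new in Theorem~\ref{thm:bbc} is that it is tight for all $m$. Its proof is short and needs neither a clock nor an adversary method.

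\section{Preliminaries}

We write $[a..b]$ for the set of integers between $a$ and $b$, $|x|$ for the number of ones of $x$, $\oplus$ for addition modulo two, and $H(x,y) = |x \oplus y|$ for the Hamming distance. For $q \in [0,1/2]$ and $p \in (0,1/2]$, let
\[
h(q,p) = -q \log_2 p - (1-q)\log_2(1-p).
\]
Mutation with rate $p$ creates a given point at distance $qn$ with probability $2^{-h(q,p)n}$, which is non-increasing in $q$. The binary entropy $h(q) = h(q,q)$, with $h(0)=0$, is an increasing bijection from $[0,1/2]$ to $[0,1]$. We use the following standard estimates: Pinsker's inequality and the $\chi^2$ bound on the relative entropy, the entropy bounds on binomial coefficients (with $1 \le d \le n/2$), and the Chernoff bound.
\begin{gather}
2(q-p)^2 \le h(q,p) - h(q) \le \frac{(q-p)^2}{p(1-p)\ln 2}, \label{eq:kl}\\
\sum_{i \le qn} \binom ni \le 2^{h(q)n}, \qquad \binom nd \ge \frac{2^{h(d/n)n}}{\sqrt{8d}}, \label{eq:binom}\\
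\Pr[\Bin(n,p) \ge qn] \le 2^{(h(q) - h(q,\min\{p,q\}))n} \quad \text{for } q > 0. \label{eq:chernoff}
\end{gather}

We also use the additive drift theorem~\cite{HY01}. Let $(\Psi_t)$ be a bounded non-negative process and $T$ a stopping time. If before time $T$ the conditional expected decrease per step is always at least $v>0$, then $\E[T] \le \E[\Psi_0]/v$. If it is always at most $v$ and $\Psi_T = 0$, then $\E[T] \ge \E[\Psi_0]/v$.

\subsection{Functions with Bounded Gaps}

For $m \in [1..n/2]$, let $\F(m,L)$ be the set of functions $f : \{0,1\}^n \to \mathbb R$ with at most $L$ values such that for each $x$ with $f(x) < \max f$ there is a $y$ with $H(x,y) \le m$ and $f(y) > f(x)$.

A \emph{black-box algorithm} $\A$ evaluates a sequence of search points, each chosen, possibly at random, from the knowledge of the previous points and their values. Its runtime is the number of evaluations up to the first evaluation of a maximum. We denote by $T_\A(m,L)$ the supremum of the expected runtime over $\F(m,L)$, and by $T^*(m,L) = \inf_\A T_\A(m,L)$ the \emph{black-box complexity}. We omit $L$ when the number of values is unrestricted. Thus $T_\A(1)$ is the worst case over all unimodal functions.

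\subsection{The \oea}

The \oea starts from a uniformly random point $x$. In each iteration it creates $y$ from $x$ by standard-bit mutation and replaces $x$ by $y$ if $f(y) \ge f(x)$. For a non-empty set $I \subseteq (0,1/2]$, a \emph{\oea with rates in $I$} may choose the rate of each iteration from $I$ by any randomized rule depending on the run so far. For the \oea with the fixed rate $p$ we write $T_p$ instead of $T_\A$.

\section{Static Mutation Rates}

In this section we prove the lower bounds for fixed rates. The argument bounds the progress of each single iteration, so it applies equally to adaptive rates from a restricted range. Let
\[
s = \lceil \sqrt{n \ln n}\, \rceil \quad\text{and}\quad \mu = \max\{0, m-2s\}/n,
\]
so that $\mu = m/n - o(1)$ uniformly in $m$.

\begin{theorem}\label{thm:static}
Let $n \ge 30$, $m \in [1..n/2]$, and $\delta \in (0,1/2)$ with $2^{(1-h(\delta))n} \ge n^6$. Every \oea $\A$ with rates in $I$ satisfies
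\[
T_\A(m) \ge \frac{2^{\gamma n}}{72(n+1)^6},
\]
where
\[
\gamma = \inf_{p \in I} \min\big\{1 - h(\delta) + h(\mu,p),\; h(\delta,\min\{p,\delta\})\big\}.
\]
\end{theorem}

The first term of the minimum is the cost of following a path of length about $2^{(1-h(\delta))n}$ step by step. The second is the cost of waiting for a shortcut; it is always at least $h(\delta)$. The following lemma provides the path.

\begin{lemma}\label{lem:path}
Under the assumptions of Theorem~\ref{thm:static}, there are an integer $K \ge \max\{4,\, 2^{(1-h(\delta))n}/(8(n+1)^5)\}$ and non-empty lists $S_1, \dots, S_{K-1}$ of at most $n+1$ search points each, repetitions allowed, with the following properties.
\begin{enumerate}
\item Consecutive entries of the concatenation $S_1 S_2 \cdots S_{K-1}$ have distance at most $m$.
\item If $x \in S_i$ and $y \in S_{i+1}$, then $H(x,y) \ge \mu n$.
\item For $x \in S_i$ and $d \in [0..n]$, at most $2^{-h(\delta)n}\binom nd$ points of $\bigcup_{j : |j-i| \ge 2} S_j$ have distance $d$ from $x$. For $d \le \delta n$ there are none.
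\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q = 4(n+1)^5$ and let $K = 2^k$ be the largest power of two with $QK < 2^{(1-h(\delta))n}$. Since $4Q < n^6$ for $n \ge 30$, the claimed bound on $K$ holds. For $i \in [0..K-1]$, let $\langle i \rangle \in \mathbb F_2^k$ be the binary representation of $i$. The vectors $c_i = \langle i \rangle \oplus \langle i-1 \rangle$, $i \ge 1$, are non-zero. They take only $k \le n$ different values, because $c_i$ is determined by the length of the carry when adding one to $i-1$.

Let $G$ be a uniformly random $n \times k$ matrix over $\mathbb F_2$ with rows $G_1, \dots, G_n$, and let $z_i = G\langle i \rangle$. Let $y_{i,a}$ be the string that agrees with $z_i$ in the first $a$ positions and with $z_{i-1}$ in the others. With $b = \max\{0, 2(m-s)\}$, define
\[
S_i = (y_{i,b}, y_{i,b+1}, \dots, y_{i,n}), \qquad i \in [1..K-1].
\]

Consecutive entries of $S_i$ differ in at most one bit. Let $e_i$ be the number of ones among the first $b$ bits of $Gc_i$. The last entry $z_i$ of $S_i$ and the first entry of $S_{i+1}$ have distance $e_{i+1}$. All entries of $S_i$ share their first $b$ bits with $z_i$, so any $x \in S_i$ and $y \in S_{i+1}$ have distance at least $e_{i+1}$. Hence (i) and (ii) hold if $\mu n \le e_i \le m$ for all $i$. For $m \le s$ this is trivial, as $b = \mu = 0$. Otherwise $e_i \sim \Bin(b,1/2)$ has mean $m-s$, and by Hoeffding's inequality it lies outside $[m-2s,m]$ with probability at most $2e^{-2s^2/n} \le 2/n^2$. A union bound over the at most $n$ values of $c_i$ shows that (i) or (ii) fails with probability at most $2/n$.

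Now let $|i-j| \ge 2$ and $v = \langle i \rangle \oplus \langle j \rangle$. The $l$-th bit of $y_{i,a} \oplus y_{j,a'}$ is the inner product of $G_l$ with
\[
v \oplus \mathbf 1_{l > a}\, c_i \oplus \mathbf 1_{l > a'}\, c_j.
\]
This vector equals $\langle i' \rangle \oplus \langle j' \rangle$ for some $i' \in \{i-1,i\}$ and $j' \in \{j-1,j\}$, so it is non-zero. As the rows are independent, $y_{i,a} \oplus y_{j,a'}$ is uniformly distributed. Moreover, as a function of $G$ it depends only on the tuple $(v,c_i,c_j,a,a')$. So although there are about $K^2$ pairs $(i,j)$, there are at most $K(n+1)^4$ such functions.

Let $N_d$ be the number of distinct strings with $d$ ones among these differences. Then $\E[N_d] \le K(n+1)^4 2^{-n}\binom nd$. By Markov's inequality and a union bound, with probability at least $3/4$ we have
\[
N_d \le QK 2^{-n}\binom nd < 2^{-h(\delta)n}\binom nd \qquad\text{for all } d \in [0..n].
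\]
For $d \le \delta n$, the right-hand side is at most one by~\eqref{eq:binom}, so $N_d = 0$. Since $y \mapsto x \oplus y$ is injective, (iii) follows. As $1/4 + 2/n < 1$, some $G$ gives all three properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Take the concatenated list from Lemma~\ref{lem:path}. Let $\Lambda$ be its length, $P$ the set of its entries, and $z$ a fixed element of $P$. For $x \in P$, let $-f(x) \in [1..\Lambda]$ be the position of the first occurrence of $x$. For $x \notin P$, let $f(x) = -\Lambda - H(x,z)$. Define $\bar f$ in the same way from the reversed list, with the same $z$. Both functions have gap at most $m$. Indeed, a point outside $P$ is improved by moving one bit towards $z$, and a non-optimal point of $P$ is improved by the entry preceding its first occurrence.

For $x \in P$, let
\[
\phi(x) = \min\{i : x \in S_i\} - 1, \qquad \bar\phi(x) = K - 1 - \max\{i : x \in S_i\}.
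\]
By (iii) with $d=0$, this minimum and maximum differ by at most one. Hence $\phi(x) + \bar\phi(x) \ge K-3$. Let $X$ be the first point of $P$ that $\A$ evaluates. We may assume that it exists almost surely, since otherwise the expected runtime is infinite. As $f$ and $\bar f$ agree outside $P$, the distribution of $X$ is the same for both. The properties in Lemma~\ref{lem:path} are invariant under reversal, so we may assume that $\E[\phi(X)] \ge (K-3)/2 \ge K/8$, and we consider the run on $f$.

The point $X$ is accepted. From then on the current point stays in $P$ and $\phi$ does not increase. At the optimum, $\phi = 0$. Consider an iteration with rate $p$ and current point $x$ with $\phi(x) = i-1$. To decrease $\phi$ by one, the offspring must lie in $S_{i-1}$. By (ii), this has probability at most $(n+1)2^{-h(\mu,p)n}$. By (iii) and~\eqref{eq:chernoff}, a larger decrease has probability at most
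\[
\sum_{d > \delta n} 2^{-h(\delta)n}\binom nd p^d(1-p)^{n-d} \le 2^{-h(\delta,\min\{p,\delta\})n} \le 2^{-\gamma n}.
\]
Using the lower bound on $K$, we see that the expected decrease is at most
\[
(n+1)2^{-h(\mu,p)n} + K2^{-\gamma n} \le \big(8(n+1)^6 + 1\big)K2^{-\gamma n} \le 9(n+1)^6 K 2^{-\gamma n}.
\]
The additive drift theorem gives the claim.
\end{proof}

It remains to choose $\delta$. For a fixed rate, either the single steps are too expensive or the shortcuts are too rare, and we adjust the length of the path accordingly.

\begin{corollary}\label{cor:static}
For every $\eps \in (0,1/2)$ there is a $c > 0$ such that the following holds for all sufficiently large $n$ and all $p \in (0,1/2]$.
\begin{enumerate}
\item $T_p(m) \ge 2^{cn/2}\sqrt{2^n B}$ for all $m \in [1..(1/2-\eps)n]$.
\item $T_p(1) \ge 2^{0.55n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\gamma_0 = (1+h(\mu))/2$ and $\delta_0 = h^{-1}(\gamma_0)$. As functions of $\mu \in [0,1/2-\eps]$, both $\delta_0 - \mu$ and $1-\gamma_0$ are continuous and positive. Also, $h^{-1}$ is uniformly continuous. Hence there are $\eta, c > 0$, depending only on $\eps$, with
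\[
\delta_0 \ge \mu + 3\eta, \qquad c \le \eta^2, \qquad \gamma_0 + 2c \le 1, \qquad h^{-1}(\gamma_0 - c) \ge \delta_0 - \eta.
\]
We apply Theorem~\ref{thm:static} with $I = \{p\}$.

If $p \ge \mu + \eta$, we take $\delta = h^{-1}(\gamma_0 + c)$. By~\eqref{eq:kl}, the first term in the definition of $\gamma$ is at least $1 - \gamma_0 - c + h(\mu) + 2\eta^2 \ge \gamma_0 + c$. The second is at least $h(\delta) = \gamma_0 + c$.

If $p < \mu + \eta$, we take $\delta = h^{-1}(\gamma_0 - c) \ge p + \eta$. The first term is at least $1 - \gamma_0 + c + h(\mu) = \gamma_0 + c$. By~\eqref{eq:kl}, the second is at least $\gamma_0 - c + 2\eta^2 \ge \gamma_0 + c$.

In both cases $1-h(\delta) \ge c$, so the theorem applies for large $n$, and $\gamma \ge \gamma_0 + c$. The claim follows since $\sqrt{2^nB} \le 2^{(1+h(m/n))n/2} = 2^{\gamma_0 n + o(n)}$, uniformly in $m$.

(ii) Here $\mu = 0$. Let $\omega = \log_2\frac{1-p}{p}$ and $\ell = h(0,p) = \log_2(1+2^{-\omega})$, so that $h(q,p) = \ell + q\omega$. We find a $\delta$ with $h(\delta) \le 0.553$ and $\gamma \ge 0.552$, which suffices.

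If $\omega \le 3.7$, then $\ell \ge 0.106$, and $\delta = h^{-1}(0.553)$ gives $\gamma \ge 0.553$.

If $\omega > 3.7$, let $\delta = 0.83/(3+\omega) \ge 2^{-\omega} \ge p$. By~\eqref{eq:kl}, $h(\delta) \le h(\delta,1/9) \le 0.17 + 3\delta \le 0.553$. Hence $1 - h(\delta) \ge 0.83 - 3\delta = \delta\omega$, and so
\[
\gamma \ge \ell + \frac{0.83\,\omega}{3+\omega}.
\]
For $\omega \ge 6$, the fraction alone exceeds $0.553$. For $\omega \in [3.7,6]$, we use $\ell + \omega/25 = h(1/25,p) \ge h(1/25) \ge 0.242$ to obtain
\[
\gamma \ge 0.242 - \frac{\omega}{25} + \frac{0.83\,\omega}{3+\omega}.
\]
This expression is concave in $\omega$ and exceeds $0.552$ at both $3.7$ and $6$.
\end{proof}

Adapting the rate does not help as long as large rates are excluded.

\begin{corollary}\label{cor:bounded}
Let $\A$ be a \oea with rates in $(0,p_{\max}]$.
\begin{enumerate}
\item If $p_{\max} = o(1)$, then $T_\A(1) \ge 2^{n-o(n)}$.
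\item If $p_{\max} \le 0.11$, then $T_\A(1) \ge 2^{(1/2+c)n}$ for an absolute constant $c>0$ and all sufficiently large $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\delta = 1/\log_2(1/p_{\max})$, so that $p_{\max} \le \delta = o(1)$. For $p \le p_{\max}$ we have $h(\delta,p) \ge \delta\log_2(1/p) \ge 1$. Thus $\gamma \ge 1 - h(\delta) = 1 - o(1)$.

(ii) Since $h(0.11) = 0.4999\ldots$, we have $h^{-1}(1/2) > 0.11$. Fix $\delta \in (0.11, h^{-1}(1/2))$ so close to the right endpoint that $h(\delta) + 2(\delta - 0.11)^2 > 1/2$. By~\eqref{eq:kl}, $\gamma \ge \min\{1 - h(\delta),\, h(\delta) + 2(\delta-0.11)^2\}$, which is a constant above $1/2$.
\end{proof}

The classic \oea improves any non-optimal point of a unimodal function with probability at least $1/(en)$, so $T_{1/n}(1) = O(n2^n)$. Part (i) therefore determines its worst case up to a factor $2^{o(n)}$.

\section{Analysis and Near-Optimality of Heavy-Tailed Mutation}

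We now show that heavy-tailed mutation avoids the exponential losses of the previous section, and then that no algorithm does much better. In this section $\beta > 1$ is a constant, on which implicit constants may depend unless stated otherwise.

\subsection{The Heavy-Tailed Mutation Operator}

Let $u \in [1..n/2]$. Heavy-tailed mutation with upper limit $u$ chooses $\alpha \in [1..u]$ with probability proportional to $\alpha^{-\beta}$ and applies standard-bit mutation with rate $\alpha/n$. The normalizing constant is at most $\zeta = \sum_{i \ge 1} i^{-\beta}$. For $u = \lfloor n/2 \rfloor$ this is the operator of~\cite{DLMN17}, and the \oea using it is the \foea. The next estimates are essentially those of~\cite{DLMN17}. We prove them to cover all $\beta$ and $u$.

\begin{lemma}\label{lem:op}
Heavy-tailed mutation with upper limit $u$ creates a given point at distance $d \in [1..u]$ with probability at least $(16\zeta d^\beta \binom nd)^{-1}$. If $u = \lfloor n/2 \rfloor$, it creates every point with probability at least $(4\zeta n^\beta 2^n)^{-1}$.
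\end{lemma}

\begin{proof}
There are at least $\sqrt d/2$ integers $\alpha \in [d - \sqrt d/2, d]$, and each is chosen with probability at least $d^{-\beta}/\zeta$. They satisfy $(d-\alpha)^2 \le d/4 \le \alpha(1-\alpha/n)$. By~\eqref{eq:kl} and~\eqref{eq:binom}, the rate $\alpha/n$ creates the given point with probability at least $e^{-1}2^{-h(d/n)n} \ge (e\sqrt{8d}\binom nd)^{-1}$. Summing over $\alpha$ and using $2e\sqrt 8 < 16$ proves the first claim. The rate $\lfloor n/2 \rfloor/n$ creates every point with probability at least $2^{-n}(1-1/n)^n \ge 2^{-n}/4$, which proves the second.
\end{proof}

\subsection{Runtime Analysis for Functions with Bounded Gaps}

\begin{theorem}\label{thm:upper}
Let $m \in [1..n/2]$ and $L \ge 2$.
\begin{enumerate}
\item The \foea optimizes every $f \in \F(m,L)$ in expected time
\[
O\left(\min\left\{m^\beta L\binom nm,\; (mn)^{\beta/2}\sqrt{2^n\binom nm}\right\}\right).
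\]
\item If each iteration instead uses the rate $1/2$ with probability $1/2$, and heavy-tailed mutation otherwise, the same bound holds without the factor $n^{\beta/2}$.
\item With upper limit $u \in [2..n/2]$, the \oea with heavy-tailed mutation optimizes every unimodal function in expected time $n^{O(1)}2^{n-u/2}$.
\end{enumerate}
\end{theorem}

All three parts follow from one lemma. It recasts the sampling argument of Aldous~\cite{Ald83} with the potential function used in variable drift analysis~\cite{Joh10}.

\begin{lemma}\label{lem:cells}
Let $0 < \sigma \le \tau$ and let $\{0,1\}^n$ be partitioned into $R$ cells. Consider the \oea with any mutation operator that, applied to a non-optimal point $x$, creates each other point of the cell of $x$ with probability at least $\sigma$, and creates a strictly better point with probability at least $\tau$. If $f$ has at most $L$ values, the expected number of iterations until an optimum is found is at most $\min\{L/\tau,\, 4R/\sqrt{\sigma\tau}\}$.
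\end{lemma}

\begin{proof}
The first bound holds because fewer than $L$ strict improvements are possible. For the second, let $x$ be the current point. For a cell $C$, let $r_C$ be the number of values in $f(C)$ that are at least $f(x)$. No $r_C$ ever increases. Let
\[
g(i) = \max\Big\{\tau,\, \sigma\binom i2\Big\} \quad\text{and}\quad \Psi = \sum_C \sum_{i=1}^{r_C} \frac1{g(i)}.
\]
Suppose that $x$ is not optimal, lies in $C$, and $r_C = r$. Every strict improvement decreases $r_C$, since $f(x) \in f(C)$. Also, for each $j \in [1..r-1]$ there is a point of $C$ whose creation decreases $r_C$ by exactly $j$. So $r_C$ decreases by at least $g(r)$ in expectation. As $g$ is non-decreasing, $\Psi$ decreases by at least one in expectation. With $k = \lceil\sqrt{\tau/\sigma}\,\rceil \le 2\sqrt{\tau/\sigma}$, we always have
\[
\frac{\Psi}{R} \le \frac k\tau + \sum_{i > k}\frac{2}{\sigma i(i-1)} = \frac k\tau + \frac{2}{\sigma k} \le \frac{4}{\sqrt{\sigma\tau}}.
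\]
The additive drift theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (i) and (ii) we use a single cell. Let $\tau_0 = (16\zeta m^\beta\binom nm)^{-1}$. Since $d^\beta\binom nd$ increases on $[1..n/2]$, Lemma~\ref{lem:op} shows that heavy-tailed mutation improves each non-optimal point with probability at least $\tau_0$. In (i) we take $\sigma = (4\zeta n^\beta 2^n)^{-1}$, and in (ii) we take $\sigma = 2^{-n-1}$. An optimum is created with probability at least $\sigma$, so in both cases Lemma~\ref{lem:cells} applies with $\tau = \max\{\sigma,\tau_0/2\}$.

For (iii), let $r = \lfloor u/2 \rfloor$ and $R = \lceil n2^n/\binom nr \rceil$. If we choose $R$ balls of radius $r$ with independent uniform centers, the expected number of uncovered points is at most $2^ne^{-n} < 1$. So there is a partition into at most $R$ cells of diameter at most $2r \le u$. We apply Lemma~\ref{lem:cells} with $\sigma = (16\zeta n^\beta\binom n{2r})^{-1}$ and $\tau = (16\zeta n)^{-1}$ and obtain the bound $n^{O(1)}2^n\binom n{2r}^{1/2}/\binom nr$. The claim follows from
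\[
\binom nr^2 \ge \binom nr\binom{n-r}r = \binom n{2r}\binom{2r}r \ge \binom n{2r}\frac{4^r}{2r+1}. \qedhere
\]
\end{proof}

By part (iii) and Corollary~\ref{cor:bounded}, a truncated power law has worst case $2^{n-\Omega(n)}$ on unimodal functions if and only if $u = \Omega(n)$. To reach $2^{n/2+o(n)}$, it needs $u > 0.11n$.

\subsection{A Lower Bound for All Black-Box Algorithms}

\begin{theorem}\label{thm:bbc}
For all $m \in [1..n/2]$ and $L \ge 4n/m$, with $B = \sum_{i=0}^m\binom ni$,
\[
T^*(m,L) = \Theta\big(\min\{LB, \sqrt{2^nB}\}\big),
\]
where the implicit constants are absolute. The lower bound holds already for functions with a unique optimum.
\end{theorem}

As in~\cite{Ald83,Aar06,DJW06}, we hide the optimum at the end of a random walk. Our walk alternates two kinds of steps. One is uniform in a Hamming ball and thus hard to guess. The other randomizes coordinates in cyclic order, as in~\cite{Aar06}, and makes the walk mix. The usual difficulty is that unsuccessful queries change the conditional distribution of the walk. We avoid conditioning on them by comparing the true run with runs on truncated walks.

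\begin{proof}
For the upper bound, consider the operator that samples uniformly from $\{0,1\}^n$ or uniformly from the ball of radius $m$ around the parent, each with probability $1/2$. Lemma~\ref{lem:cells} applies with $R=1$, $\sigma = 2^{-n-1}$, and $\tau = 1/(2B)$.

For the lower bound we may assume $n \ge 132$, and hence $B \ge 132$. Let
\[
K = \big\lfloor \min\{L/4, \sqrt{2^n/B}\} \big\rfloor \ge 1 \quad\text{and}\quad W = \lfloor B/132 \rfloor \ge 1.
\]
We construct a random $f \in \F(m,L)$ on which every deterministic algorithm has expected runtime at least $WK/2$. This has the claimed order, and by averaging (Yao's principle) it bounds $T^*(m,L)$ from below. We regard the algorithm as never stopping.

\emph{The function.} Let $Z_1,U_1,\dots,Z_K,U_K$ be independent. Each $Z_t$ is uniform among the $B$ strings with at most $m$ ones. Each $U_t$ is uniform among the strings that are zero outside the positions $(t-1)m+1,\dots,tm$, taken modulo $n$. Define
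\[
V_0 = 0^n, \qquad V_{2t-1} = V_{2t-2} \oplus Z_t, \qquad V_{2t} = V_{2t-1} \oplus U_t.
\]
For $t \in [0..K]$, let
\[
f_t(x) = \begin{cases}
\max\{i \le 2t : V_i = x\} & \text{if } x \in \{V_0,\dots,V_{2t}\},\\
-\lceil |x|/m \rceil & \text{otherwise,}
\end{cases}
\]
and let $f = f_K$. A point with value $i \in [0..2K-1]$ is improved by $V_{i+1}$. A point $x$ with negative value is improved by removing $\min\{m,|x|\}$ ones. So $f$ has gap at most $m$, and its unique optimum is $V_{2K}$. It has at most $2K + 1 + \lceil n/m \rceil \le L/2 + 2n/m \le L$ values.

\emph{Future points are hard to guess.} We claim that for $t \ge 0$, $j \in [1..K-t]$, $i \in \{2(t+j)-1, 2(t+j)\}$, and every $x$,
\begin{equation}\label{eq:spread}
\Pr[V_i = x \mid V_0,\dots,V_{2t}] \le \frac{2(3/4)^{j-1}}{B} + 2^{-n}.
\end{equation}
The increment $V_i \oplus V_{2t}$ is independent of $V_0,\dots,V_{2t}$. It is the sum of $Z_{t+1}$, of $U = U_{t+1} \oplus \dots \oplus U_{t+j-1}$, and of further independent terms. Adding independent terms cannot increase the largest point probability, so it suffices to bound $\Pr[Z_{t+1} \oplus U = y]$ for all $y$. The string $U$ is uniform on $a = \min\{n,(j-1)m\}$ positions and zero elsewhere. If $a = n$, the probability is $2^{-n}$. Otherwise $a = (j-1)m$, and Markov's inequality applied to $2^{-\Bin(a,1/2)}$ gives
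\begin{align*}
B\Pr[Z_{t+1} \oplus U = y] &= \Pr[|U \oplus y| \le m] \le \Pr[\Bin(a,1/2) \le m]\\
&\le \min\big\{1, \big(2(3/4)^{j-1}\big)^m\big\} \le 2(3/4)^{j-1}.
\end{align*}
This proves~\eqref{eq:spread}.

\emph{Phases.} We cut the run into phases, each carrying a label. The first phase has label $0$. In a phase with label $t < K$, a query whose answer $i$ exceeds $2t$ is a \emph{hit}. It ends the phase, and the next label is $\lceil i/2 \rceil$. If $W$ queries pass without a hit, the phase ends as well and is called \emph{full}, and the next label is $t+1$. We stop when the label reaches $K$.

Let $J$ be the total increase of the label caused by hits. Then there are exactly $K-J$ full phases. All of them precede the first query of the optimum, since that query raises the label to $K$ at once. So the runtime is at least $W(K-J)$, and it remains to show $\E[J] \le K/2$.

\emph{Hits are rare.} For $t<K$, run the algorithm on $f_t$ and cut this run into phases by the same rule. Let $A_t$ be the set of points queried in its phase with label $t$, and let $A_t = \emptyset$ if there is no such phase. Then $|A_t| \le W$, and $A_t$ is determined by $V_0,\dots,V_{2t}$.

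Suppose that the run on $f$ has a phase with label $t$ that ends with a hit $x$, and that the next label is $t+j$. Every earlier query $y$ has $f(y) \le 2t$, and therefore $f_t(y) = f(y)$. So up to the choice of the query $x$, the runs on $f$ and on $f_t$ agree, including their division into phases. Hence $x \in A_t$. Moreover, $x$ equals $V_{2(t+j)-1}$ or $V_{2(t+j)}$. Consequently,
\[
J \le \sum_{t=0}^{K-1}\sum_{j=1}^{K-t} j\,\big(\mathbf 1_{V_{2(t+j)-1} \in A_t} + \mathbf 1_{V_{2(t+j)} \in A_t}\big).
\]
We take expectations and use~\eqref{eq:spread}, the identity $\sum_{j \ge 1} j(3/4)^{j-1} = 16$, and $K^2 \le 2^n/B$. This yields
\[
\E[J] \le 2KW\Big(\frac{32}B + \frac{K^2}{2^n}\Big) \le \frac{66KW}{B} \le \frac K2. \qedhere
\]
\end{proof}

Since $\binom nm \le B$, Theorems~\ref{thm:upper} and~\ref{thm:bbc} together bound what any algorithm can gain over heavy-tailed mutation.

\begin{corollary}
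Let $m \in [1..n/2]$ and $L \ge 4n/m$. The worst-case expected runtime of the \foea on $\F(m,L)$ is $O((mn)^{\beta/2})\,T^*(m,L)$, and it is $O(m^\beta)\,T^*(m,L)$ if $L \le \sqrt{2^n/B}$. For the variant in Theorem~\ref{thm:upper}~(ii), it is always $O(m^\beta)\,T^*(m,L)$.
\end{corollary}

In particular, for constant $m$ this variant is optimal up to a constant factor.

\section{Conclusions}

Heavy-tailed mutation was designed to come close to the best fixed mutation rate. We have seen that in the worst case over functions with gap at most $m \le (1/2-\eps)n$, it is exponentially better than every fixed rate and within a small polynomial factor of the best black-box algorithm. Rates that flip a constant fraction of the bits are necessary for this, even when there are no local optima at all. These are worst-case statements: the function that defeats a given rate depends on that rate and has exponentially many values.

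Three quantities remain undetermined. The first is the exact polynomial factor that the unmodified \foea loses. The second is the worst-case exponent of the best fixed rate on unimodal functions, for which we only have the lower bound $0.55$. The third is the smallest ratio $u/n$ for which a truncated power law achieves $2^{n/2+o(n)}$ on unimodal functions; our results place it between $0.11$ and $1/2$.

\end{document}
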